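\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hm}{\mathscr{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1}\par\noindent}{\hfill$\square$\par}
\allowdisplaybreaks

\begin{document}
\title{Minimax Estimation of Minkowski Functionals of Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Minkowski functionals of a density level set are the surface integrals of the elementary symmetric polynomials of its principal curvatures. We determine the minimax rates for estimating them, in every dimension $d$ and at every H\"older smoothness $s>1$. Although curvature involves two derivatives, the $j$th functional, $1\le j\le d-1$, can be estimated if and only if $s>2j/(j+1)$. Above this threshold the rate goes through $j+1$ phases, the $m$th of which is governed by the $m$th variation of the functional. For the total mean curvature of a level surface in $\R^3$ the threshold is $4/3$, and the rate at $s=2$ is $n^{-6/19}$. The upper and lower bounds agree up to constants, except in one additional phase, confined to $j\le2$ and $s<2$, where we find the exponent only. We also prove a statistical analogue of Hadwiger's theorem: for $s\le2$, a curvature integral that can be estimated uniformly consistently must be a linear combination of Minkowski functionals.
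\end{abstract}

\section{Introduction}
Let $f$ be a probability density on $\R^d$, $d\ge2$, and fix a level $c>0$. If $f$ is smooth and $c$ is a regular value, then
\[
\M=\{x\in\R^d:\ f(x)=c\}
\]
is a hypersurface with principal curvatures $\kappa=(\kappa_1,\dots,\kappa_{d-1})$. Write $e_k$ for the $k$th elementary symmetric polynomial and $\Hm$ for the $(d-1)$-dimensional Hausdorff measure. Up to normalization, the Minkowski functionals of the level set are
\begin{equation}\label{Vj}
V_j(f)=\int_{\M}e_{j-1}(\kappa)\,d\Hm,\qquad j=1,\dots,d.
\end{equation}
Thus $V_1$ is the surface area, $V_2$ is the total mean curvature, and $V_d$ is a multiple of the Euler characteristic of $\{f\ge c\}$. By the theorem of Hadwiger (1957), these functionals and the volume span the continuous motion-invariant valuations on convex bodies. They are standard shape statistics in cosmology (Mecke et al. 1994, Schmalzing and G\'orski 1998). We ask how well they can be estimated from an i.i.d. sample $X_1,\dots,X_n$ from $f$, when $f$ has H\"older smoothness $s$.

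Qiao (2018) studied kernel plug-in estimators of surface integrals on $\M$, with (\ref{Vj}) and the Willmore energy as leading examples. For $2\le j\le d-1$ his theorem needs $s\ge4$ and gives at best the rate $n^{-(s-2)/(2s+1)}$. The journal version (Qiao, 2021) treats known integrands and poses the minimax rates of surface integrals as an open problem. Chen and Gao (2025) prove the lower bound $n^{-s/(2s+1)}$ for integrals of a known weight over a hypersurface, and note that the plug-in estimator attains it when $s\ge d+1$. Their results do not concern curvature integrands. In geometric inference, Chazal et al. (2009) and Cohen-Steiner and Commaret (2024) recover curvature integrals from a Hausdorff approximation of a set, the latter with an error linear in the Hausdorff distance. In our model this distance is of order $(\log n/n)^{s/(2s+d)}$. We know of no published optimal rate for (\ref{Vj}) with $2\le j\le d-1$.

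Theorem~\ref{main} gives the rate for every $j$, $d$ and $s$. For the total mean curvature in $\R^3$ the minimax risk is of exact order $n^{-\rho}$, where
\begin{equation}\label{example}
\rho=\begin{cases}
s/(2s+1), & s\ge 1+\sqrt2,\\
(s-1)/(s+1), & (2+\sqrt{19})/3\le s\le 1+\sqrt2,\\
(9s-12)/(6s+7), & 4/3<s\le(2+\sqrt{19})/3,
\end{cases}
\end{equation}
and no estimator is uniformly consistent when $s\le4/3$. Two features of (\ref{example}) hold in general. First, estimation remains possible for $s<2$, where the level set need not have a curvature at any point. Second, the $j$th functional has $j$ elbows above $s=2$. In the classical theory of integral functionals of a density there is one, because only the linear and quadratic terms affect the rate (Bickel and Ritov 1988, Birg\'e and Massart 1995, Kerkyacharian and Picard 1996). Theorem~\ref{hadwiger} shows that the first feature characterizes the Minkowski functionals among all curvature integrals.

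Several of our tools are borrowed. Expansion around a pilot estimator is the method of the papers just cited, and using one subsample for each argument of a multilinear term is as in Koltchinskii and Li (2023). Hyperbolic truncation of such terms appears in Robins et al. (2008). Priors with matching moments go back to Lepski et al. (1999). Our extension of $V_j$ to rough level sets is modeled on the theory of distributional determinants (Brezis and Nguyen 2011, Baer and Jerison 2015), and the oscillation argument for Theorem~\ref{hadwiger} is the usual one for null Lagrangians (Ball et al. 1981). The geometric input is the first variation formula of Reilly (1973). It contains no derivative of the perturbation. Since higher variations are symmetric, the roughest of several perturbations can always be put in this position, and that turns out to be enough for sharp bounds at every order.

The remainder of this section fixes notation and assumptions. Section~\ref{secmink} treats the Minkowski functionals and Section~\ref{secgen} treats general curvature integrals. Section~\ref{secdisc} is a short discussion, and all proofs are in Section~\ref{secproofs}.

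\subsection{Notation and geometric concepts}
We write $\B(x,r)$ for a closed ball, $a_+=\max(a,0)$, $a\wedge b=\min(a,b)$, and $\nabla^ku$ for the array of $k$th derivatives. With $\ell=\lceil s\rceil-1$, the norm $\|u\|_s$ is the sum of $\max_{k\le\ell}\|\nabla^ku\|_\infty$ and the H\"older seminorm of $\nabla^\ell u$ of exponent $s-\ell$. The letter $C$ denotes constants that do not depend on $n$, on the bandwidths, or on the member of the function class under discussion. We write $a\asymp b$ if $C^{-1}\le a/b\le C$.

Let $u\in C_c^\infty(\R^d)$ have nonzero gradient on $\M_u=\{u=c\}$. For $q\ne0$ let $G_q=\mathbf I_d-qq^T/\|q\|^2$. The principal curvatures of $\M_u$ are the eigenvalues of $-G_{\nabla u}\nabla^2u\,G_{\nabla u}/\|\nabla u\|$ on the tangent space, so they are positive when $\{u\ge c\}$ is a ball. We define $V_j(u)$ by (\ref{Vj}), whether or not $u$ is a density. For a symmetric matrix $A$, $e_k(A)$ is the sum of its principal $k\times k$ minors. Put
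\[
\langle\psi\rangle_u=\int_{\M_u}\frac{\psi}{\|\nabla u\|}\,d\Hm,\qquad P(q,A)=j\,e_j\big(-G_qAG_q/\|q\|\big).
\]
The function $P$ is smooth in $q\neq0$ and is a homogeneous polynomial of degree $j$ in $A$. For $g_1,\dots,g_m\in C_c^\infty(\R^d)$, the $m$th variation of $V_j$ is
\[
\delta^mV_j(u)[g_1,\dots,g_m]=\partial_{t_1}\cdots\partial_{t_m}V_j\Big(u+\sum_it_ig_i\Big)\Big|_{t=0},
\]
which is symmetric in its arguments. Reilly (1973) showed that if a closed hypersurface of $\R^d$ moves with outward normal speed $v$, then $\int e_{j-1}(\kappa)d\Hm$ has derivative $j\int e_j(\kappa)v\,d\Hm$. The outward speed of $\M_{u+tg}$ is $g/\|\nabla u\|$. Hence
\begin{equation}\label{reilly}
\delta V_j(u)[g]=\big\langle g\,P(\nabla u,\nabla^2u)\big\rangle_u .
\end{equation}
For $j=d$ we have $P=0$, in agreement with the Gauss--Bonnet theorem.

\subsection{Assumptions and their discussion}
For $s>1$ and $L>0$, let $\Reg_s(L)$ be the set of infinitely differentiable functions $u$ supported in $\B(0,L)$ such that
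\[
\|u\|_s\le L\qquad\text{and}\qquad |u(x)-c|+\|\nabla u(x)\|\ge1/L\quad\text{for all }x.
\]

\noindent{\bf Assumptions}:\\
(F) $f$ belongs to $\F_s(L)$, the set of densities in $\Reg_s(L)$.\\
(K) The kernel $K$ is infinitely differentiable, spherically symmetric and supported in $\B(0,1)$. It has integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$.

\medskip
We write $K_h=h^{-d}K(\cdot/h)$ and $u_h=K_h*u$. The minimax risk for a functional $\Theta$ on a class $\F$ is
\[
R_n(\Theta,\F)=\inf_{\wh\Theta}\sup_{f\in\F}\big\{\E_f(\wh\Theta-\Theta(f))^2\big\}^{1/2}.
\]

\noindent{\bf Discussion of the assumptions}:\\
1. The lower bound in the definition of $\Reg_s(L)$ is the usual condition that the gradient stays away from zero near the level set.\\
2. Infinite differentiability only serves to give every curvature integral its classical meaning. No norm stronger than $\|\cdot\|_s$ is controlled. The restriction strengthens our lower bounds, and it can be dropped from the upper bounds (Remark~\ref{rough}).\\
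3. Assumption (K) is a choice made by the statistician, and is in force throughout.

\section{Estimation of the Minkowski functionals}\label{secmink}
Fix $1\le j\le d-1$ and $s>1$, and put
\[
D=2s+d,\qquad \beta=s-j(2-s)_+,\qquad a_m=\frac{m}{mD-(d-1)}\quad(m\ge1).
\]
Note that $\beta>0$ if and only if $s>2j/(j+1)$, and that $a_m$ decreases strictly to $1/D$. Define
\begin{equation}\label{rho}
\rho_m=\frac{m(ms-2m+2)}{m(2s+d)-(d-1)}\quad(1\le m\le j+1),\qquad \rho=\min_{1\le m\le j+1}\rho_m,\qquad \rho_*=\frac{s\beta}{D}.
\end{equation}

\begin{theorem}\label{main}
Let $L$ be so large that $\F_s(L/2)$ contains a density $f_*$ with a nonempty level set, and let $R_n=R_n(V_j,\F_s(L))$.\\
(i) If $s\le 2j/(j+1)$, then $\inf_nR_n>0$. If $s<2j/(j+1)$, then $R_n=\infty$ for all $n$.\\
(ii) If $s>2j/(j+1)$ and $\rho<\rho_*$, then
\[
R_n\asymp n^{-\rho}.
\]
For such $s$, the condition $\rho<\rho_*$ is automatic if $s\ge2$, or if $j\ge3$, or if $j=2$ and either $d\le12$ or $s\ge3/2$.\\
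(iii) If $s>2j/(j+1)$ and $\rho\ge\rho_*$, then $R_n=n^{-\rho_*+o(1)}$.\\
For every such $f_*$ and every $\eta_0>0$, the same statements hold for the smaller class $\{f\in\F_s(L):\|f-f_*\|_s\le\eta_0\}$.
\end{theorem}

\begin{remark}\label{phases}{\em
a) Each of $\rho_1,\dots,\rho_{j+1}$ is the rate on an interval of values of $s$. Indeed, $\rho_{m+1}-\rho_m$ has the sign of
\[
(s-2)\{m(m+1)(2s+d)-(2m+1)(d-1)\}-2(d-1).
\]
This convex quadratic in $s$ is negative at $2$, so it has a single root $s_m>2$. The factor in braces increases with $m$, so $s_1>s_2>\dots>2$. Hence $\rho=\rho_1$ for $s\ge s_1$, and $\rho=\rho_m$ for $s_m\le s\le s_{m-1}$ and $2\le m\le j$, and $\rho=\rho_{j+1}$ for $s\le s_j$. The elbows do not depend on $j$. When $s\ge s_2$, all the functionals $V_1,\dots,V_{d-1}$ therefore have the same rate, and curvature in the integrand costs nothing.

b) The rates have the following heuristic explanation. Place about $h^{1-d}$ bumps of width $h$ and random height of order $h^s$ along $\M$. Two laws for the heights that share $m-1$ moments cannot be told apart when $h^{1-d}(nh^{D})^m$ is small, which gives $h=n^{-a_m}$. They are separated by the $m$th variation of $V_j$, in which $m-1$ bumps are differentiated twice and one is not differentiated at all. The separation is $h^s h^{(m-1)(s-2)}=n^{-\rho_m}$. The exponent $\rho_*$ has another source. The position of $\M$ is only known up to $n^{-s/D}$, and one cannot tell whether $\M$ passes through a rough layer thinner than this.

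c) For $d=3$, $j=2$ and $s=4$, the bound of Qiao (2018) is $n^{-2/9}$, and the optimal rate is its square.}
\end{remark}

We first bound the variations of $V_j$, then construct the estimator, and finally describe the lower bounds.

\subsection{Higher variations and stability}
\begin{lemma}\label{variation}
Let $u\in\Reg_{s'}(L')$ with $s'>1$. Let $m\ge1$, $0<h_1\le\dots\le h_m\le1$ and $H\ge1$, and suppose that
\begin{equation}\label{base}
\|\nabla^{1+k}u\|_\infty\le C_0h_1^{-k},\qquad\|\nabla^{2+k}u\|_\infty\le C_0Hh_1^{-k},\qquad 0\le k\le m.
\end{equation}
Then
\[
\delta^mV_j(u)[g_1,\dots,g_m]=\sum_{p=0}^{j\wedge(m-1)}\sum_\gamma\Big\langle b_{p,\gamma}\prod_{i=1}^m\partial^{\gamma_i}g_i\Big\rangle_u,
\]
where $\gamma=(\gamma_1,\dots,\gamma_m)$ runs over multi-indices with $|\gamma_i|\le m+1$. The functions $b_{p,\gamma}$ do not depend on the $g_i$, and
\begin{equation}\label{weight}
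\sup_{\M_u}|b_{p,\gamma}|\prod_{i=1}^mh_i^{-|\gamma_i|}\le Cw_p,\qquad w_p=H^{j-p}\,(h_2\cdots h_{p+1})^{-2}\,h_1^{-(m-1-p)}.
\end{equation}
If $m\le j+1$, the terms with $p=m-1$ add up to
\begin{equation}\label{principal}
\big\langle g_1\,\partial_A^{m-1}P(\nabla u,\nabla^2u)[\nabla^2g_2,\dots,\nabla^2g_m]\big\rangle_u .
\end{equation}
\end{lemma}

The first variation alone gives the next result.

\begin{theorem}\label{stability}
Let $s>2j/(j+1)$. Then $V_j$ is bounded on $\Reg_s(L)$. For $u,u'\in\Reg_s(L)$ and $0<h\le C^{-1}$,
\begin{equation}\label{bias}
|V_j(u)-V_j(u_h)|\le Ch^\beta\qquad\text{and}\qquad|V_j(u)-V_j(u')|\le C\|u-u'\|_\infty^{\beta/s}.
\end{equation}
\end{theorem}

\begin{remark}\label{rough}{\em
Suppose that $f$ satisfies (F) except for infinite differentiability. By (\ref{bias}), the limit $V_j(f):=\lim_{h\to0}V_j(f_h)$ exists, does not depend on $K$, and satisfies the first inequality in (\ref{bias}). Theorem~\ref{upper} below then holds for $f$ with the same proof. So $V_j$ is well defined for level sets of class $C^{1,\alpha}$ with $\alpha>(j-1)/(j+1)$. For the total mean curvature this is $\alpha>1/3$. General integration of H\"older forms (Z\"ust, 2011) would require $\alpha>(j-1)/j$. The proof of Theorem~\ref{main}(i) shows that continuity in the uniform norm fails at and below our threshold.}
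\end{remark}

\subsection{Estimation using several bandwidths}
Let $s>2j/(j+1)$. Choose a number $\tau$ and an integer $M\ge1$ with
\begin{equation}\label{tau}
1/D<\tau<s/D,\qquad\beta\tau\le\rho,\qquad(M+1)(s/D-\tau)>(j+\beta)\tau .
\end{equation}
In case (ii) of Theorem~\ref{main} we will take $\tau=\rho/\beta$. Let $h_0=n^{-1/D}$. Let $\mathcal H$ be the set of bandwidths $2^{-k}h_0$, $k\ge0$, that are at least $n^{-\tau}$, and let $h_*\asymp n^{-\tau}$ be the smallest of them.

Split the sample into parts $0,1,\dots,M$ of size $n'=\lfloor n/(M+1)\rfloor$. Let $\wh f^{(i)}_h$ be the kernel density estimator from part $i$ with bandwidth $h$. The pilot estimator is $\wt f=\wh f^{(0)}_{h_0}$. For $i\ge1$ define
\[
\wh g^{(i)}_{h_0}=\wh f^{(i)}_{h_0}-\wt f,\qquad\wh g^{(i)}_h=\wh f^{(i)}_h-\wh f^{(i)}_{2h}\quad(h\in\mathcal H,\ h<h_0).
\]
Call $(h_1,\dots,h_m)\in\mathcal H^m$ {\em admissible} if
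\[
\prod_{i=1}^m\big(nh_i^{D}\big)\ge\big(\min_ih_i\big)^{d-1}.
\]
The estimator is
\begin{equation}\label{estimator}
\wh V_j=V_j(\wt f)+\sum_{m=1}^M\frac1{m!}\sum_{(h_1,\dots,h_m)\text{ admissible}}\delta^mV_j(\wt f)\big[\wh g^{(1)}_{h_1},\dots,\wh g^{(m)}_{h_m}\big],
\end{equation}
truncated to $[-n,n]$. We set $\wh V_j=0$ if $c$ is not a regular value of $\wt f$. Every term in (\ref{estimator}) is an explicit surface integral on the level set of $\wt f$; see (\ref{formula}).

\begin{theorem}\label{upper}
Under (F) and (\ref{tau}), $\{\E_f(\wh V_j-V_j(f))^2\}^{1/2}\le Cn^{-\beta\tau}$.
\end{theorem}

An admissible tuple contributes its standard deviation to the error, and an omitted tuple contributes its mean. In the variables $t_i$ defined by $h_i=n^{-t_i}$, these will be bounded in terms of the affine functions
\begin{align*}
B_p(t)&=st_1+(s-2)\sum_{i=2}^{p+1}t_i+\sum_{i=p+2}^m(st_i-t_1)-\frac{(j-p)(2-s)_+}{D},\\
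\Lambda(t)&=m+(d-1)t_1-D\sum_{i=1}^mt_i .
\end{align*}
The following lemma shows that the contributions decay geometrically away from the point $\mathbf a=(a_m,\dots,a_m)$. This is why no logarithm is lost, even at the elbows.

\begin{lemma}\label{program}
Assume (\ref{tau}), and let $m\ge1$ and $0\le p\le j\wedge(m-1)$. There is $\epsilon>0$ such that on the simplex $\Sigma=\{\tau\ge t_1\ge\dots\ge t_m\ge1/D\}$,
\[
\Psi_p(t):=B_p(t)+\tfrac12\Lambda(t)_+\ge\beta\tau+\epsilon\|t-\mathbf a\|_1 .
\]
If $s\le2$ and $p<j$, then also $\Psi_p\ge\beta\tau+\epsilon$ on $\Sigma$.
\end{lemma}

In the first phase, undersmoothing the linear term gives a limit law. Let $R(K)=\int_\R(\int_{\R^{d-1}}K(y,z)\,dy)^2dz$.

\begin{corollary}\label{clt}
Assume (F) with $\M\ne\emptyset$ and $s>s_1=\{d+5+\sqrt{(d+5)^2+64}\}/8$, and take $\tau=1/(2s+1)$. Let $\wh V_{j,h}$ be (\ref{estimator}) with the term $m=1$ replaced by $\delta V_j(\wt f)[\wh f^{(1)}_h-\wt f]$. If $nh\to\infty$ and $nh^{2s+1}\to0$, then
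\[
\sqrt{n'h}\,\big(\wh V_{j,h}-V_j(f)\big)\to_D\mathscr N(0,\sigma^2),\qquad\sigma^2=cR(K)j^2\int_\M\frac{e_j(\kappa)^2}{\|\nabla f\|^2}\,d\Hm>0 .
\]
Substituting $\wt f$ for $f$ gives a consistent estimator of $\sigma^2$.
\end{corollary}

\begin{remark}{\em
Theorem 3.1 of Qiao (2018) uses the normalization $\sqrt{nh^5}$ for $j\ge2$. For the Minkowski functionals the limiting variance there is zero, because it is built from integrals of tangential second derivatives of $K$ over hyperplanes parallel to the tangent space. Corollary~\ref{clt} gives a nondegenerate limit, and hence confidence intervals whose length exceeds the minimax rate by an arbitrarily slowly growing factor.}
\end{remark}

\subsection{Lower bounds}
Here $s>1$ is arbitrary, so $\beta$ may be negative. Let $f_*$ be as in Theorem~\ref{main}. At a point of $\M_{f_*}$ farthest from the origin all principal curvatures are positive. So there is a nonempty relatively open set $\mathcal U\subset\M_{f_*}$ on which they are bounded below by a positive constant.

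Let $\psi(y)=\phi(y_1,\dots,y_{d-1})\zeta(y_d)$, where $\phi$ and $\zeta$ are smooth, equal one within distance $1/4$ of the origin, and vanish beyond distance $1/2$. We take $\phi$ radial and nonincreasing, and $\int\zeta=0$. For $x\in\mathcal U$, let $O_x$ be an orthogonal map that takes the principal directions at $x$ to the first $d-1$ coordinate axes. Put
\[
\psi_{x,h}(z)=\psi\big(O_x(z-x)/h\big),\qquad v_{x,h}(t)=V_j(f_*+t\psi_{x,h})-V_j(f_*).
\]

\begin{lemma}\label{bump}
For small $h$ the following hold uniformly in $x\in\mathcal U$ and $0\le t\le h^s$.\\
(i) $|v_{x,h}(t)|\le Ch^{d-1+\beta}$.\\
(ii) $v^{(m)}_{x,h}(t)\ge C^{-1}h^{d+1-2m}$, if $s>2$ and $1\le m\le j+1$, or if $s\le2$ and $m=j+1$.\\
(iii) $v_{x,h}(\eta h^s)\asymp h^{d-1+\beta}$, if $s<2$ and $\eta\in(0,1]$ is fixed.
\end{lemma}

For $m\ge1$, let $\pi_0$ and $\pi_1$ give mass $2^{1-m}\binom mk$ to the even and to the odd $k\in\{0,\dots,m\}$, respectively. By the mean value theorem for finite differences, for any smooth $U$ there is $\xi\in[0,m]$ with
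\begin{equation}\label{difference}
\int U\,d(\pi_0-\pi_1)=(-1)^m2^{1-m}U^{(m)}(\xi).
\end{equation}
In particular, the two laws have the same moments up to order $m-1$.

\begin{lemma}\label{mixture}
Let $m\ge1$ and $h=n^{-a_m}$. Let $x_1,\dots,x_J\in\mathcal U$ be such that the balls $\B(x_i,h)$ are disjoint, with $J\le Ch^{1-d}$. Let $\bar f$ be a density with $c/2\le\bar f\le2c$ on these balls. Suppose that the densities
\begin{equation}\label{family}
f^\theta=\bar f+\eta h^s\sum_{i=1}^J\theta_i\psi_{x_i,h},\qquad\theta\in\{0,\dots,m\}^J,
\end{equation}
belong to a class $\F$ and satisfy $V_j(f^\theta)=V_j(f_*)+\sum_iU_i(\theta_i)$. Put $\Delta=|\sum_i\int U_i\,d(\pi_0-\pi_1)|$. If $\eta>0$ is a small enough constant and $\sqrt J\max_{i,k}|U_i(k)|=o(\Delta)$, then $R_n(V_j,\F)\ge\Delta/8$ for large $n$.
\end{lemma}

\section{Estimation of curvature integrals with a general integrand}\label{secgen}
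For a continuous symmetric function $\Phi:\R^{d-1}\to\R$ let
\[
\lambda_\Phi(f)=\int_\M\Phi(\kappa)\,d\Hm .
\]
Call $\Phi$ {\em estimable at smoothness $s$} if $R_n(\lambda_\Phi,\F_s(L))\to0$ for every large $L$. For $s>2$ the Hessian of $f$ can be estimated uniformly, so that plug-in estimation is consistent whatever $\Phi$ is. At $s=2$ the space of estimable integrands drops to dimension $d$, and it then loses one dimension at each of the thresholds in Theorem~\ref{main}.

\begin{theorem}\label{hadwiger}
Let $1<s\le2$. A continuous symmetric function $\Phi$ is estimable at smoothness $s$ if and only if it is a linear combination of $e_{d-1}$ and of those $e_{j-1}$, $1\le j\le d-1$, for which $s>2j/(j+1)$. In particular, for $2-2/d<s\le2$ the estimable curvature integrals are exactly the linear combinations of $V_1,\dots,V_d$.
\end{theorem}

\begin{remark}{\em
For $d=3$ and $s=2$, the Willmore energy $\frac14\int(\kappa_1+\kappa_2)^2d\Hm$ and the integrals of $|\kappa_1+\kappa_2|$ and $|\kappa_1\kappa_2|$ are not estimable. The integral of $\kappa_1+\kappa_2$ is estimable at the rate $n^{-6/19}$, and the integral of $\kappa_1\kappa_2$ is recovered exactly with probability tending to one.}
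\end{remark}

\section{Discussion}\label{secdisc}
The rate for a Minkowski functional cannot be read off from the number of derivatives in its integrand. It is determined by the first variation (\ref{reilly}), which is a polynomial of degree $j$ in the curvatures. By Theorem~\ref{hadwiger}, the functionals singled out by integral geometry are also the only curvature integrals that can be learned when curvature is merely bounded.

Some questions remain open. In case (iii) of Theorem~\ref{main} we have not identified the factor $n^{o(1)}$. The estimator (\ref{estimator}) does not use $L$, but it does use $s$, and we have not studied adaptation. It was designed for its rate, and we make no claim about its constants or its behavior in small samples.

\section{Proofs}\label{secproofs}
We use three elementary facts. First, by Taylor expansion and (K), for $u\in\Reg_s(L)$ and $h\le1$ we have $\|u_h\|_s\le C$ and
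\begin{equation}\label{kernel}
\begin{gathered}
\|\nabla^k(u_h-u_{2h})\|_\infty\le Ch^{s-k},\qquad\|\nabla^ku_h\|_\infty\le Ch^{-(k-s)_+}\qquad(k\ge0),\\
\|\nabla^k(u_h-u)\|_\infty\le Ch^{s-k}\qquad(k=0,1).
\end{gathered}
\end{equation}

Second, call a family of functions {\em uniformly regular} if it lies in one class $\Reg_{s'}(L')$ with $s'>1$. This holds for smooth functions with uniformly bounded supports and norms $\|\cdot\|_{s'}$ that are within $1/(4L)$, in value and gradient, of members of $\Reg_s(L)$. For such a family there is $r_0>0$ such that $\|\nabla u-\nabla u(x)\|\le\|\nabla u(x)\|/2$ on $\B(x,r_0)$ for all $x\in\M_u$. In this ball $\M_u$ is a graph with bounded Lipschitz constant. Covering the support by such balls gives
\begin{equation}\label{area}
\Hm(\M_u\cap\B(x,r))\le C(r\wedge1)^{d-1}\qquad(x\in\R^d,\ r>0).
\end{equation}

Third, if $f^k\to f_*$ in $L^1$ within a class $\F$, then for fixed $n$ the laws of the samples converge in total variation. The two-point bound (Tsybakov 2009, Chapter 2) then gives
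\begin{equation}\label{twopoint}
R_n(\Theta,\F)\ge\tfrac14\limsup_{k\to\infty}|\Theta(f^k)-\Theta(f_*)|\qquad\text{for every }n.
\end{equation}

\begin{proofof}{Lemma~\ref{variation}}
Let $u^t=u+\sum_{i\ge2}t_ig_i$ and $P^t=P(\nabla u^t,\nabla^2u^t)$. By (\ref{reilly}), the $m$th variation equals $\partial_{t_2}\cdots\partial_{t_m}\langle g_1P^t\rangle_{u^t}$ at $t=0$. Let $\varphi_\epsilon$ be a compactly supported mollifier on $\R$. By the coarea formula,
\[
\int\varphi_\epsilon(u^t-c)\,g_1P^t\,dx=\int\varphi_\epsilon(z)\int_{\{u^t=c+z\}}\frac{g_1P^t}{\|\nabla u^t\|}\,d\Hm\,dz .
\]
The inner integral is smooth in $(t,z)$ near $0$. So as $\epsilon\to0$, the $t$-derivatives of the left side converge to those of $\langle g_1P^t\rangle_{u^t}$. Differentiate the left side under the integral sign, and remove the derivatives from $\varphi_\epsilon$ by the identity
\[
\int\varphi'(u-c)\,\chi\,dx=\int\varphi(u-c)\,\mathcal T\chi\,dx,\qquad\mathcal T\chi=-\mathrm{div}\big(\chi\nabla u/\|\nabla u\|^2\big).
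\]
Letting $\epsilon\to0$ gives
\begin{equation}\label{formula}
\delta^mV_j(u)[g_1,\dots,g_m]=\sum_{I\subset\{2,\dots,m\}}\Big\langle\mathcal T^{|I|}\Big(g_1\,P_I\prod_{i\in I}g_i\Big)\Big\rangle_u,
\end{equation}
where $P_I$ is the mixed derivative of $P^t$ at $0$ in the variables $t_i$ with $i\ge2$ and $i\notin I$.

Since $P$ is homogeneous of degree $j$ in $A$, the function $P_I$ is a sum of products of four kinds of factors: a smooth function of $\nabla u$; a second derivative of each of $p$ of the $g_i$ with $i\ge2$ and $i\notin I$, where $p\le j$; a first derivative of each of the other $m-1-|I|-p$ such $g_i$; and $j-p$ second derivatives of $u$. Group the terms by $p$.

On the left side of (\ref{weight}), the last three kinds of factors cost at most $(h_2\cdots h_{p+1})^{-2}$, $h_1^{-(m-1-|I|-p)}$ and $CH^{j-p}$. The operator $\mathcal T^{|I|}$ inserts smooth functions of $\nabla u$ and distributes $|I|$ further derivatives. A derivative that falls on $g_i$ costs $h_i^{-1}\le h_1^{-1}$. One that falls on a factor built from $u$ costs $Ch_1^{-1}$, by (\ref{base}) and because $\|\nabla u\|\ge1/L'$ on $\M_u$. This proves (\ref{weight}). If $p=m-1$, then $I=\emptyset$ and every $t$-derivative falls on the argument $A$, which gives (\ref{principal}).
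\end{proofof}

\begin{proofof}{Theorem~\ref{stability}}
For small $h$, (\ref{kernel}) shows that the functions on the segment from $u_h$ to $u_{h/2}$ are uniformly regular and have Hessians bounded by $Ch^{-(2-s)_+}$. Integrating (\ref{reilly}) along the segment and using (\ref{area}),
\[
|V_j(u_{h/2})-V_j(u_h)|\le Ch^sh^{-j(2-s)_+}=Ch^\beta .
\]
Since $u$ is smooth, $V_j(u_h)\to V_j(u)$ as $h\to0$. Summing over $h,h/2,\dots$ gives the first inequality in (\ref{bias}), as $\beta>0$. With $h$ fixed, it shows that $V_j$ is bounded.

For the second inequality we may therefore assume that $h=\|u-u'\|_\infty^{1/s}$ is small. Then $\|\nabla^k(u_h-u_h')\|_\infty\le Ch^{s-k}$ for $k=0,1$. The same argument on the segment from $u_h$ to $u_h'$ gives $|V_j(u_h)-V_j(u_h')|\le Ch^\beta$, and the triangle inequality finishes the proof.
\end{proofof}

\begin{proofof}{Lemma~\ref{program}}
Extend (\ref{rho}) to all $l\ge1$ by
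\[
\rho_l=a_l\{s+(l-1)(s-1)-j\wedge(l-1)\}.
\]
For real $l\ge j+1$ this is $l\{l(s-1)-(j-1)\}/(lD-d+1)$. It is positive, and its logarithmic derivative exceeds $2/l-1/(l-1)\ge0$. Hence
\begin{equation}\label{tail}
\rho_l>\rho_{j+1}\ge\rho\ge\beta\tau\qquad(l>j+1).
\end{equation}
If $s\le2$, then $a_l$ and $ls-2l+2$ are both positive and nonincreasing for $l\le j+1$. So
\begin{equation}\label{lows}
\rho=\rho_{j+1}=a_{j+1}\beta\qquad(s\le2).
\end{equation}
Consequently $\tau\le a_{j+1}$ if $s\le2$. If $s>2$, then $\beta=s$ and $\tau\le\rho_1/s=a_1$.

The function $\Psi_p$ is affine on each of the polytopes $\Sigma\cap\{\Lambda\ge0\}$ and $\Sigma\cap\{\Lambda\le0\}$, and $\|t-\mathbf a\|_1$ is convex. It is therefore enough to prove the following claim: at each vertex of these polytopes $\Psi_p\ge\beta\tau$, and equality forces $t=\mathbf a$ and, when $s\le2$, also $p=j$.

The simplex $\Sigma$ is a cone with apex $o=(1/D,\dots,1/D)$ over its face $\{t_1=\tau\}$. On the $l$th edge from $o$, the first $l$ coordinates are equal and the others are $1/D$. There $\Lambda=l-(lD-d+1)t_1$, which vanishes at $t_1=a_l$. So there are three kinds of vertices.

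{\em Vertices with $t_1=\tau$.} We have $st_i-t_1\ge s/D-\tau>0$. Also $(s-2)t_i\ge-(2-s)_+\tau$, strictly if $s>2$, and $1/D<\tau$. Hence $B_p\ge s\tau-j(2-s)_+\tau=\beta\tau$. If $\Psi_p=\beta\tau$, then $\Lambda\le0$ and $m=p+1\le j+1$, and $m=1$ if $s>2$. In both cases all $t_i\le\tau\le a_m$. The function $\Lambda$ is strictly decreasing in each coordinate and vanishes at $\mathbf a$. So $t=\mathbf a$ and $\tau=a_m$. When $s\le2$ this gives $m=j+1$ and $p=j$.

{\em The point of the $l$th edge with $t_1=a_l<\tau$.} Let $s>2$. An index $2\le i\le l$ contributes $(s-1)a_l$ to $B_p$, or $(s-2)a_l$ if $i\le p+1$. An index $i>l$ contributes a positive amount. So $B_p\ge\rho_l\ge\beta\tau$, and equality needs $l=m$, that is, $t=\mathbf a$. Now let $s\le2$. Then $a_l<\tau\le a_{j+1}$ gives $l>j+1$. Using $1/D<a_l$ and (\ref{tail}),
\[
B_p\ge a_l\{\beta+(l-1-p)(s-1)\}\ge a_l\{\beta+(l-1-j)(s-1)\}=\rho_l>\beta\tau .
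\]

{\em The apex.} Here $\Lambda(o)=(d-1)/D>0$. The coefficient of $t_1$ in $B_p+\Lambda/2$ is $-(m-1-p)-1/2<0$. So $\Psi_p(o)$ strictly exceeds the value at the next vertex on the first edge, which is of one of the two previous kinds.
\end{proofof}

\begin{proofof}{Theorem~\ref{upper}}
We may assume that $n$ is large.

{\em The pilot.} Let $\Omega$ be the event that
\[
\|\nabla^k(\wt f-f_{h_0})\|_\infty\le h_0^{s-k}\log n,\qquad0\le k\le M+3 .
\]
Since $nh_0^d=h_0^{-2s}$, Bernstein's inequality bounds the probability of a deviation of half this size at one point by $C\exp(-C^{-1}\log^2n)$. The functions involved are supported in $\B(0,L+1)$ and have Lipschitz constants polynomial in $n$. A union bound over a polynomially fine grid gives $\mathbb P(\Omega^c)\le Cn^{-4}$. Because of the truncation, $\Omega^c$ contributes $O(1/n)$ to the root mean squared error, which is negligible as $\beta\tau\le\rho_1<1$. On $\Omega$ the truncation can only reduce the error. From now on we ignore it, condition on part $0$ of the sample, and assume $\Omega$.

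Fix $1<s'<s\wedge2$. By (\ref{kernel}) and interpolation, $\|\wt f\|_{s'}\le C$, and $\wt f-f$ and its gradient tend to zero uniformly. So the segment from $\wt f$ to $f_{h_*}$ is uniformly regular. Also $\wt f$ satisfies (\ref{base}) for all $m\le M+1$ and $h_1\le h_0$, with
\[
H=1\quad(s>2),\qquad H=h_0^{s-2}\log n\quad(s\le2).
\]
Let $g_h$ be the conditional mean of $\wh g^{(i)}_h$. Then $g:=f_{h_*}-\wt f=\sum_{h\in\mathcal H}g_h$. Moreover $\|\nabla^kg_h\|_\infty\le Ch^{s-k}$, with an extra factor $\log n$ when $h=h_0$.

{\em The expansion.} The functions on the segment from $\wt f$ to $f_{h_*}$ satisfy (\ref{base}) with $h_1=h_*$ and $h_*^{-1}$ in place of $H$. Also $\|\nabla^kg\|_\infty\le Ch_*^{-k}h_0^s\log n$. Apply Lemma~\ref{variation} with $m=M+1$ and all $h_i=h_*$. It bounds the remainder in Taylor's formula along the segment by
\[
Ch_*^{-j}\big(h_*^{-1}h_0^s\log n\big)^{M+1},
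\]
which is $O(n^{-\beta\tau})$ by (\ref{tau}). Together with (\ref{bias}), this gives
\begin{equation}\label{taylor}
V_j(f)=V_j(\wt f)+\sum_{m=1}^M\frac1{m!}\sum_{(h_1,\dots,h_m)\in\mathcal H^m}\delta^mV_j(\wt f)[g_{h_1},\dots,g_{h_m}]+O(n^{-\beta\tau}).
\end{equation}

{\em One tuple.} By symmetry assume $h_1\le\dots\le h_m$, and write $h_i=n^{-t_i}$. Then $t\in\Sigma$, and the tuple is admissible if and only if $\Lambda(t)\ge0$. Let $\ell=\log n$ if $h_m=h_0$, and $\ell=1$ otherwise. By Lemma~\ref{variation} and (\ref{area}), the term of (\ref{taylor}) is bounded by
\begin{equation}\label{size}
C\ell^m\sum_pw_p\prod_{i=1}^mh_i^s .
\end{equation}
Because the parts of the sample are independent, the corresponding term of (\ref{estimator}) estimates it without bias.

To bound its variance, fix $p$ and $\gamma$, and let $Y_i=h_i^{|\gamma_i|}\partial^{\gamma_i}\wh g^{(i)}_{h_i}$. These are independent random fields. Their means $\mu_i$ and covariance functions $\Gamma_i$ satisfy
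\[
|\mu_i|\le C\ell h_i^s,\qquad|\Gamma_i(x,x')|\le Cn^{-1}\big(1+h_i^{-d}\mathbf 1\{\|x-x'\|\le4h_i\}\big).
\]
With $\nu_i=\mu_i(x)\mu_i(x')$, the covariance function of $\prod_iY_i$ is
\[
\prod_i(\Gamma_i+\nu_i)-\prod_i\nu_i=\sum_{k=1}^m\Gamma_k\prod_{i<k}\nu_i\prod_{i>k}(\Gamma_i+\nu_i).
\]
Since $h_i\le h_0$, we have $|\Gamma_i|+|\nu_i|\le C\ell^2(nh_i^d)^{-1}$. By (\ref{area}), the integral of $|\Gamma_k|$ over $\M_{\wt f}\times\M_{\wt f}$ is at most $C(nh_k)^{-1}$. So the integral of the absolute value of the $k$th summand is at most $C\ell^{2m}\prod_{i\ge2}(nh_i^d)^{-1}$ times
\[
(nh_1)^{-1}\quad\text{if }k=1,\qquad h_1^{2s}h_k^{d-1}\le h_0^{D-1}=(nh_0)^{-1}\le(nh_1)^{-1}\quad\text{if }k>1 .
\]
By (\ref{weight}), the standard deviation of the estimated term is therefore at most
\begin{equation}\label{sd}
C\ell^m\sum_pw_p\,(nh_1)^{-1/2}\prod_{i\ge2}(nh_i^d)^{-1/2}=C\ell^m\,n^{-\Lambda(t)/2}\sum_pw_p\prod_{i=1}^mh_i^s .
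\end{equation}

{\em Summation.} We have $w_p\prod_ih_i^s=n^{-B_p(t)}$, times $(\log n)^{j-p}$ if $s\le2$. Use (\ref{sd}) for admissible tuples and (\ref{size}) for the others. Each pair $(t,p)$ then contributes at most $Cn^{-\Psi_p(t)}$ to the root mean squared error, times a power of $\log n$ that is present only if $t_m=1/D$, or if $s\le2$ and $p<j$.

In those two cases Lemma~\ref{program} gives $\Psi_p\ge\beta\tau+\epsilon'$ for some $\epsilon'>0$, because $a_m>1/D$. There are $O(\log^Mn)$ tuples, so these cases contribute $o(n^{-\beta\tau})$ in total. The remaining pairs contribute at most $Cn^{-\beta\tau}\sum_tn^{-\epsilon\|t-\mathbf a\|_1}$ for each $m$. The points $t$ lie on a lattice of spacing $\log2/\log n$, so this sum is bounded by a product of convergent geometric series.
\end{proofof}

\begin{proofof}{Corollary~\ref{clt}}
By Remark~\ref{phases}, $\rho=\rho_1=s\tau$, and $\tau<s/D$ because $\rho\le\rho_2<s^2/D$. So (\ref{tau}) holds for large $M$. All tuples of length one are admissible, and the term $m=1$ of (\ref{estimator}) is $\delta V_j(\wt f)[\wh f^{(1)}_{h_*}-\wt f]$. On $\Omega$, we have $\delta V_j(\wt f)[f_h-f_{h_*}]=O(h_*^s)$, and $\delta V_j(\wt f)[\wh f^{(1)}_{h_*}-f_{h_*}]$ has variance $O(1/(nh_*))$. By Theorem~\ref{upper},
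\[
\wh V_{j,h}-V_j(f)=\delta V_j(\wt f)[\wh f^{(1)}_h-f_h]+O_p(n^{-\rho_1}),\qquad\text{and}\qquad\sqrt{nh}\,n^{-\rho_1}\to0 .
\]
Given the pilot, the leading term is a centered average of $n'$ copies of
\[
\xi=\int_{\M_{\wt f}}\wt w(y)K_h(y-X_1)\,d\Hm(y),\qquad\wt w=P(\nabla\wt f,\nabla^2\wt f)/\|\nabla\wt f\|,
\]
where $X_1$ stands for an observation from part $1$. Since $s>2$, on $\Omega$ we have $\wt f\to f$ uniformly with two derivatives. By (\ref{area}), $|\xi|\le C/h$, $\E\xi=O(1)$ and
\[
h\,\E\xi^2=ch^{1-d}\iint_{\M_{\wt f}\times\M_{\wt f}}\wt w(y)\wt w(y')\,(K*K)\Big(\frac{y-y'}h\Big)\,d\Hm(y')\,d\Hm(y)+o(1).
\]
The rescaled surfaces $(\M_{\wt f}-y)/h$ approach their tangent planes in $C^1$ on bounded sets, uniformly in $y$. The integral of $K*K$ over a hyperplane through $0$ is $R(K)$. Hence $h\,\mathrm{Var}\,\xi\to\sigma^2$. Lindeberg's condition holds because $\sqrt{h/n'}\,|\xi|\le C(nh)^{-1/2}\to0$. The variance is positive because $e_j(\kappa)>0$ near a point of $\M$ farthest from the origin. Its plug-in estimator is consistent by the convergence of $\wt f$.
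\end{proofof}

\begin{proofof}{Lemma~\ref{bump}}
The functions $u=f_*+t\psi_{x,h}$ are uniformly regular and satisfy (\ref{base}) with $h_1=h$ and $H=h^{-(2-s)_+}$. Part (i) follows from (\ref{reilly}) and (\ref{area}).

We next show that for $0\le k\le d-1$,
\begin{equation}\label{positive}
\mathcal E_k:=\int_{\R^{d-1}}\phi\,e_k(-\nabla^2\phi)\,dy>0 .
\end{equation}
This is clear for $k=0$. Write $\phi$ as a function of the radius $r$. The eigenvalues of $-\nabla^2\phi$ are $-\phi''$ and, with multiplicity $d-2$, $-\phi'/r$. So for $k\ge1$,
\[
e_k(-\nabla^2\phi)=\frac1k\binom{d-2}{k-1}r^{2-d}\big(r^{d-1-k}(-\phi')^k\big)' .
\]
Integration by parts shows that $\mathcal E_k$ is a positive multiple of $\int_0^\infty r^{d-1-k}(-\phi')^{k+1}dr$, which proves (\ref{positive}). By symmetry, the integral of $\phi$ times any one principal $k\times k$ minor of $-\nabla^2\phi$ equals $\mathcal E_k/\binom{d-1}k$.

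For (ii), apply Lemma~\ref{variation} with all $g_i=\psi_{x,h}$ and all $h_i=h$. The terms with $p<m-1$ are $O(h^{d+1-2m}H^{j-p}h^{m-1-p})$. This is $o(h^{d+1-2m})$, since either $H=1$, or $m-1=j$ and $Hh=h^{s-1}\to0$. It remains to evaluate (\ref{principal}).

On $\B(x,h)$ we have $\nabla u=\nabla f_*(x)+o(1)$. So in the coordinates $y=O_x(z-x)/h$, the surface $\M_u$ converges in $C^1$ to $\{y_d=0\}$, where $\psi=\phi$. We may replace $\nabla^2u$ by $\nabla^2f_*(x)$ in (\ref{principal}): their difference is $o(1)$ if $s>2$, and $\partial_A^jP$ does not depend on $A$ at all. In these coordinates the shape operator at $x$ is diagonal. Expanding $e_j$ in principal minors, we obtain
\[
\frac{v^{(m)}_{x,h}(t)}{h^{d+1-2m}}=\frac{j\,(m-1)!\,\mathcal E_{m-1}}{\binom{d-1}{m-1}\|\nabla f_*(x)\|^m}\sum_{\substack{I\subset\{1,\dots,d-1\}\\|I|=m-1}}e_{j+1-m}\big(\kappa_i(x):i\notin I\big)+o(1),
\]
uniformly in $x$ and $t$. Since $j+1-m\le d-m$ and the curvatures are bounded below on $\mathcal U$, the sum is bounded below by a positive constant.

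For (iii), write $t=zh^s$. As $s<2$, the Hessian of $f_*$ is $o(h^{s-2})$. By (\ref{reilly}), the homogeneity of $P$ and the same rescaling,
\[
v'_{x,h}(zh^s)=h^{d-1+j(s-2)}\big\{j\,\mathcal E_j\,\|\nabla f_*(x)\|^{-j-1}z^j+o(1)\big\}.
\]
Now integrate over $0\le z\le\eta$.
\end{proofof}

\begin{proofof}{Lemma~\ref{mixture}}
Let $Q_0$ and $Q_1$ be the laws of the sample when the $\theta_i$ are i.i.d. with law $\pi_0$ and $\pi_1$, respectively. Label each observation by the ball that contains it, if any. Because $\int\psi=0$, the law of the labels does not depend on $\theta$. Given the labels, the groups of observations in different balls are independent under $Q_0$ and under $Q_1$, and the remaining observations have a fixed law.

Consider a ball $\B(x_i,h)$ containing $k$ observations $Z_1,\dots,Z_k$. Take the normalized restriction of $\bar f$ to the ball as reference law, and let $q=\eta h^s\psi_{x_i,h}/\bar f$. Then $q$ has mean zero and $|q|\le C\eta h^s$. The two mixture likelihoods are
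\[
\mathcal L_b=\int\prod_{l=1}^k\big(1+\theta q(Z_l)\big)\,d\pi_b(\theta),\qquad b=0,1 .
\]
The atom of $\pi_0$ at $0$ gives $\mathcal L_0\ge2^{1-m}$. The products $\prod_{l\in T}q(Z_l)$ are orthogonal for different sets $T$, and those with $|T|<m$ cancel in $\mathcal L_1-\mathcal L_0$. So the $\chi^2$ divergence for this ball is at most
\[
2^{m-1}\sum_{l\ge m}\binom kl\big(Cm\eta h^s\big)^{2l}.
\]
The count $k$ is binomial, and $\E\binom kl\le(Cnh^d)^l/l!$. The Kullback--Leibler divergence is additive over the balls and is bounded by the $\chi^2$ divergence. Since $(nh^D)^m=h^{d-1}\le1$,
\[
\mathrm{KL}(Q_1,Q_0)\le CJ\sum_{l\ge m}\frac{(C\eta^2nh^D)^l}{l!}\le C\eta^{2m}.
\]
For small $\eta$, the total variation distance between $Q_0$ and $Q_1$ is thus at most $1/4$.

The two prior means of $V_j(f^\theta)$ differ by $\Delta$. By Chebyshev's inequality, under either prior $V_j(f^\theta)$ is within $\Delta/4$ of its mean with probability $1-o(1)$. Given any estimator, consider the test that selects the nearer prior mean. Its two error probabilities add up to at least $3/4$. So under one of the priors the estimator errs by at least $\Delta/4$ with probability at least $3/8-o(1)\ge1/4$.
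\end{proofof}

\begin{proofof}{Theorem~\ref{main}}
{\em The exponents.} Let $s>2j/(j+1)$. If $s\ge2$, then $\beta=s$ and $\rho_m\ge a_ms>s/D$ for all $m\le j+1$. Also $\rho\le\rho_2<4(s-1)/D\le s^2/D=\rho_*$. If $s<2$, then $\rho=a_{j+1}\beta$ by (\ref{lows}), and $\rho<\rho_*$ means $a_{j+1}D<s$. Since $a_{j+1}D<(j+1)/j$, this holds for $j\ge3$, where $s>3/2$, and for $j=2$ and $s\ge3/2$. For $j=2$ it reads $6s^2+(2d-5)s-3d>0$. The left side is increasing for $s\ge1$ and equals $(12-d)/3$ at $s=4/3$, so it also holds for $d\le12$. In all cases $\rho/\beta>1/D$.

{\em Upper bounds.} In case (ii) apply Theorem~\ref{upper} with $\tau=\rho/\beta$. In case (iii) apply it with $\tau<s/D$ arbitrarily close to $s/D$.

{\em The perturbations.} For small $h$ choose $J\asymp h^{1-d}$ points $x_i\in\mathcal U$ such that the balls $\B(x_i,h)$ are disjoint and meet $\M_{f_*}$ only in $\mathcal U$. Let $f^\theta$ be given by (\ref{family}) with $\bar f=f_*$ and a small constant $\eta\le1/m$. Then $f^\theta$ is a density and $\|f^\theta-f_*\|_s\le C\eta$, so $f^\theta$ belongs to the smaller class in the theorem. The integrand of $V_j$ is local and the bumps have disjoint supports. Hence
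\[
V_j(f^\theta)=V_j(f_*)+\sum_iU_i(\theta_i),\qquad U_i(k)=v_{x_i,h}(\eta h^sk).
\]
By Lemma~\ref{bump}(i),
\begin{equation}\label{fluct}
\sqrt J\max_{i,k}|U_i(k)|\le Ch^{\beta+(d-1)/2}.
\end{equation}

{\em Case (i).} Here $s<2$ and $\beta\le0$. Take all $\theta_i=1$ and let $h\to0$ with $n$ fixed. Then $f^\theta\to f_*$ uniformly and in $L^1$, while $V_j(f^\theta)-V_j(f_*)\asymp h^\beta$ by Lemma~\ref{bump}(iii). Now use (\ref{twopoint}).

{\em Case (ii).} Choose $m\le j+1$ with $\rho_m=\rho$, taking $m=j+1$ if $s\le2$, and let $h=n^{-a_m}$. By (\ref{difference}) and Lemma~\ref{bump}(ii),
\[
\Delta\ge C^{-1}Jh^{ms}h^{d+1-2m}\ge C^{-1}h^{ms-2m+2}=C^{-1}n^{-\rho}.
\]
In view of (\ref{fluct}), Lemma~\ref{mixture} applies if $ms-2m+2<\beta+(d-1)/2$. For $s\le2$ the left side equals $\beta$. For $s>2$,
\[
ms-2m+2=\frac{\rho_m}{a_m}<D\rho_1=s+\frac{s(d-1)}{2s+1}<\beta+\frac{d-1}2 .
\]

{\em Case (iii).} Here $s<2$ and $s\le a_{j+1}D\le a_2D$. Thus $s-1\le(d-1)/(2D-d+1)<(d-1)/4$. As $\beta<2$, it follows that
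\begin{equation}\label{slack}
s\beta<\beta+(d-1)/2 .
\end{equation}
Fix any $m\ge1$, and let $h=n^{-a_m}$ and $h'=\eta h^s/(2\sup_x\|\nabla f_*(x)\|)$. In each set $\M_{f_*}\cap\B(x_i,h/8)$ choose $\asymp(h/h')^{d-1}$ points $y$ such that the balls $\B(y,h')$ are disjoint. Besides the family above, consider the family (\ref{family}) with
\[
\bar f=f_*+\eta(h')^s\sum_y\psi_{y,h'} .
\]
It also lies in the smaller class when $\eta$ is small.

Suppose that $\theta_i\ge1$. On the small balls inside $\B(x_i,h)$ we have $\psi_{x_i,h}=1$, so $f_*+\eta h^s\theta_i\psi_{x_i,h}\ge c+\eta h^s/2$ there. The small bumps have height $o(h^s)$, so they do not affect the level set. If instead $\theta_i=0$, then by Lemma~\ref{bump}(iii) they increase $V_j$ by an amount $\Xi_i\asymp h^{d-1}(h')^\beta\asymp h^{d-1+s\beta}$.

For the second family, $U_i(k)$ is therefore replaced by $U_i(k)+\Xi_i\mathbf 1\{k=0\}$, and (\ref{fluct}) still holds. The sums $\sum_i\int U_i\,d(\pi_0-\pi_1)$ for the two families differ by $2^{1-m}\sum_i\Xi_i\asymp h^{s\beta}$. So at least one of the families has $\Delta\ge C^{-1}h^{s\beta}$. By (\ref{fluct}), (\ref{slack}) and Lemma~\ref{mixture}, $R_n\ge C^{-1}n^{-a_ms\beta}$ for large $n$. Finally, $a_ms\beta\to\rho_*$ as $m\to\infty$.
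\end{proofof}

\begin{proofof}{Theorem~\ref{hadwiger}}
{\em Sufficiency.} Theorem~\ref{main} covers $j\le d-1$. On the event $\Omega$, $c$ is a regular value of every function on the segment from $f$ to $\wt f$. Since $P=0$ for $j=d$, (\ref{reilly}) gives $V_d(\wt f)=V_d(f)$ on $\Omega$. In the same way $V_d(f)=V_d(f_h)$ for a fixed small $h$, so $V_d$ is bounded on $\F_s(L)$. Hence $V_d(\wt f)$, truncated to $[-n,n]$, has risk tending to zero.

{\em Necessity.} Let $\Phi$ be estimable. We first show that it is affine in its first variable. Suppose not. Then there are $\kappa^*\in\R^{d-1}$ and $a>0$ such that
\[
\Phi_*(z)=\Phi(\kappa_1^*+z,\kappa_2^*,\dots,\kappa_{d-1}^*)-\Phi(\kappa^*)
\]
satisfies $\Phi_*(a)+\Phi_*(-a)\ne0$. By smoothing a square wave, we find a smooth $1$-periodic function $q$ with mean zero and $\int_0^1\Phi_*(q(z))dz\ne0$. Let $Q$ be periodic with $Q''=-q$. Take a smooth $\chi$ supported in $\B(0,1)$ with $0\le\chi\le1$. If $\chi=1$ on a concentric ball of radius close enough to one, then
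\[
\Delta_0=\int_{\R^{d-1}}\int_0^1\Phi_*\big(\chi(y,0)q(z)\big)\,dz\,dy\ne0 .
\]

Let $f_*$ be a smooth compactly supported density that has $c$ as a regular value and equals $c-x_d-\frac12\sum_{i<d}\kappa_i^*x_i^2$ near the origin. To obtain one, take a small smooth domain whose boundary contains a piece of this quadric, realize it as a regular super level set of a nonnegative function of mass less than one, and put the missing mass in its interior. Let $\zeta_0$ be a smooth density with compact support in $\{f_*>c\}$. For small $h>0$ and large $\omega$ put
\[
f^\omega(x)=f_*(x)+\omega^{-2}\chi(x/h)Q(\omega x_1)-b_\omega\zeta_0(x),
\]
where $b_\omega=O(\omega^{-2})$ makes the integral equal to one. As $\omega\to\infty$ with $h$ fixed, $f^\omega\to f_*$ in $C^1$, and uniformly in $x$,
\[
\nabla^2f^\omega(x)=\nabla^2f_*(x)-\chi(x/h)q(\omega x_1)\,\mathrm{diag}(1,0,\dots,0)+o(1).
\]
So $f_*$ and the $f^\omega$ with $\omega$ large lie in one class $\F_2(L)$, and hence in one class $\F_s(L')$.

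The level sets of $f^\omega$ and $f_*$ agree outside $\B(0,h)$. Near the origin they are graphs over $x'=(x_1,\dots,x_{d-1})$, and these graphs converge in $C^1$. In these coordinates the integrand of $\lambda_\Phi(f^\omega)$ is, up to a uniform $o(1)$, a continuous function of $(x',\omega x_1)$ that is periodic in its last argument. Its integral therefore converges to the integral of its average over a period. Thus $\lambda_\Phi(f^\omega)-\lambda_\Phi(f_*)$ has a limit $\Delta(h)$. At the origin $\|\nabla f_*\|=1$ and the shape operator is $\mathrm{diag}(\kappa^*)$. So the substitution $x'=hy$ gives $h^{1-d}\Delta(h)\to\Delta_0$ as $h\to0$. Fix $h$ with $\Delta(h)\ne0$. Then (\ref{twopoint}) contradicts estimability.

By symmetry, $\Phi$ is affine in each variable. It is therefore a symmetric multi-affine polynomial, that is, $\Phi=\sum_{j=1}^d\alpha_je_{j-1}$. If $\alpha_1=\dots=\alpha_{d-1}=0$ we are done. Otherwise let $j$ be the largest index below $d$ with $\alpha_j\ne0$, and suppose that $s\le\bar s=2j/(j+1)$. Each class $\F_{\bar s}(L)$ is contained in some $\F_s(L')$, so $\Phi$ is estimable at smoothness $\bar s$. By the first part of the proof, so are $e_{d-1}$ and all $e_{i-1}$ with $i<j$. Hence $e_{j-1}$ is estimable at smoothness $\bar s$, which contradicts Theorem~\ref{main}(i).
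\end{proofof}

\section*{References}
\begin{description}
\itemsep0em
\item Baer, E. and Jerison, D. (2015). Optimal function spaces for continuity of the Hessian determinant as a distribution. {\em J. Funct. Anal.} {\bf 269} 1482--1514.
\item Ball, J.M., Currie, J.C. and Olver, P.J. (1981). Null Lagrangians, weak continuity, and variational problems of arbitrary order. {\em J. Funct. Anal.} {\bf 41} 135--174.
\item Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\em Sankhy\=a Ser. A} {\bf 50} 381--393.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. {\em Ann. Statist.} {\bf 23} 11--29.
\item Brezis, H. and Nguyen, H.-M. (2011). The Jacobian determinant revisited. {\em Invent. Math.} {\bf 185} 17--54.
\item Chazal, F., Cohen-Steiner, D., Lieutier, A. and Thibert, B. (2009). Stability of curvature measures. {\em Computer Graphics Forum} {\bf 28} 1485--1496.
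\item Chen, X. and Gao, W.Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. {\em arXiv:2507.12673}.
\item Cohen-Steiner, D. and Commaret, A. (2024). Persistent intrinsic volumes. {\em arXiv:2407.14469}.
\item Hadwiger, H. (1957). {\em Vorlesungen \"uber Inhalt, Oberfl\"ache und Isoperimetrie}. Springer, Berlin.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. {\em Ann. Statist.} {\bf 24} 485--507.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. {\em arXiv:2310.16129}.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields} {\bf 113} 221--253.
\item Mecke, K.R., Buchert, T. and Wagner, H. (1994). Robust morphological measures for large-scale structure in the Universe. {\em Astron. Astrophys.} {\bf 288} 697--704.
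\item Qiao, W. (2018). Nonparametric estimation of surface integrals on level sets. {\em arXiv:1804.03601}, version of April 2019.
\item Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. {\em Bernoulli} {\bf 27} 155--191.
\item Reilly, R.C. (1973). Variational properties of functions of the mean curvatures for hypersurfaces in space forms. {\em J. Differential Geom.} {\bf 8} 465--477.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\em IMS Collections} {\bf 2} 335--421.
\item Schmalzing, J. and G\'orski, K.M. (1998). Minkowski functionals used in the morphological analysis of cosmic microwave background anisotropy maps. {\em Mon. Not. Roy. Astron. Soc.} {\bf 297} 355--365.
\item Tsybakov, A.B. (2009). {\em Introduction to Nonparametric Estimation}. Springer, New York.
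\item Z\"ust, R. (2011). Integration of H\"older forms and currents in snowflake spaces. {\em Calc. Var. Partial Differential Equations} {\bf 40} 99--124.
\end{description}
\end{document}
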